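\documentclass[12pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amsthm, amsfonts, amssymb}
\usepackage{geometry}
\usepackage{hyperref}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\left\langle #1, #2 \right\rangle}

\title{Banach-Tarski Embeddings and Traces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short, self-contained proof of Maher's decoding theorem for Banach-Tarski embeddings. For a schema with one attribute and token set $T$, a structure with $l$ nodes is recovered with high probability in dimension $O(l\log(l|T|))$. The proof consists of one Gaussian integral and one count of pairings, and it needs no independence assumption on the inner products. We also treat schemas with any number of attributes, a case that was left open. There the same decoder succeeds in dimension $l^{3/2}$ up to logarithmic factors, and in nearly linear dimension for trees of logarithmic height.
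\end{abstract}

\section{Introduction}
The Banach-Tarski (BT) embedding, introduced by Maher \cite{Maher}, stores a labeled tree in a single vector of $\R^d$. Tokens become random unit vectors and attributes become random orthogonal matrices. The main result of \cite{Maher} is that thresholding inner products recovers the tree with high probability when $d$ is large. Its quantitative form \cite[Section 6]{Maher} concerns schemas with one attribute: for a tree with $l$ nodes and a token set $T$, a constant times $l\log(l|T|)$ dimensions suffice.

The argument given there is a sketch. It combines equidistribution on a maximal torus, the Johnson-Lindenstrauss lemma, and a central limit theorem for inner products that are assumed to be independent and centered. These assumptions do not hold exactly. For a Haar orthogonal matrix $U$ and a unit vector $e$ we have $\ip{e}{Ue}=\ip{e}{U^{-1}e}$ and $\E\ip{e}{U^2e}=1/d$. This suggests two questions:
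\begin{enumerate}
\item Does the theorem have a short and complete proof?
\item Does decoding still work when there are several attributes?
\end{enumerate}

We answer both by never estimating the individual inner products. Once the matrices are fixed, each score computed by the decoder is a quadratic form in the token vectors. Its mean and its variance are controlled by the same sums of traces. With one attribute, the moments of these traces count pairings fixed by a permutation, and the crudest bound on that count is enough. Sections \ref{sec:decoding} and \ref{sec:traces} contain the whole proof of Maher's theorem. The two later sections are extensions.

Let $A$ be the set of attributes and let $0<\delta<1$. Throughout the paper we put
$$N=(1+l|A|)\,|T|,\qquad \Lambda=\log(3N/\delta).$$
The results are as follows, where ``decodes'' means that Maher's algorithm recovers any given tree with $l$ nodes with probability at least $1-\delta$:

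\begin{center}
\begin{tabular}{|c|c|c|c|}
\hline
Schema & Dimension & Conclusion & Theorem \\
\hline
One attribute & $d\ge 256\,l\Lambda$ & Decodes & \ref{thm:main} \\
Arbitrary & $d\ge 256\,(l\Lambda)^{3/2}$ & Decodes & \ref{thm:general} \\
Arbitrary & $d\ge 2l$ & A.s.\ injective on trees of size $\le l$ & \ref{thm:injective} \\
\hline
\end{tabular}
\end{center}

The first row is Maher's bound with explicit constants. The second row improves to nearly linear dimension for shallow trees. We do not prove a nearly linear bound for the algorithm on deep trees with several attributes.

\subsection{Related Work}
The embedding and the decoding algorithm are from \cite{Maher}. None of the lemmas of that paper is used here.

Gallant and Okaywe \cite{GO} proposed random matrices as binding operators for structured data. Frady, Kleyko and Sommer \cite{FKS} analyzed the readout of superposed sequences with a Gaussian model of the crosstalk.

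Clarkson, Ubaru and Yang \cite{CUY} proved capacity bounds for sequences of random sign vectors encoded with a cyclic shift. Their dimension is quadratic in the length, or in the largest multiplicity of a symbol. Charles, Yap and Rozell \cite{CYR} proved restricted isometry bounds for inputs stored by powers of a random orthogonal matrix, with sparse recovery as the decoder.

Our tools are classical, and the contribution is to reduce decoding to them. The Gaussian computation in Section \ref{sec:decoding} is the usual proof of the Hanson-Wright inequality \cite{HW} for Gaussian vectors. The moments of traces of powers were found by Diaconis and Shahshahani \cite{DS}. The derivation from invariant theory that we follow is due to Stolz \cite{Stolz}, and it rests on a special case of the first fundamental theorem \cite{Weyl}. We prove everything we need from these sources.

For several attributes we use the Schwinger-Dyson equations in the manner of Hastings \cite{Hastings}. His count of terms, for two traces of unitary matrices, already shows the exponent $3/2$. Lemma \ref{lem:words} is an orthogonal version for any number of traces, with a maximum argument in place of his series.

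Section \ref{sec:all} shows a gap between decoding one input and decoding all inputs. A similar gap occurs in the linear readout of sparse vectors \cite{GKP,Vompa}.

\section{The BT Embedding}
\subsection{Definitions}
Fix a schema, that is, finite sets $T$ of \emph{tokens} and $A$ of \emph{attributes}. We identify each node of a tree with the word of attributes leading to it from the root. A \emph{tree} $\tau$ is then a nonempty finite set of words over $A$, closed under taking prefixes, together with a labeling $\lambda:\tau\to T$. The root is the empty word $\varnothing$. Whether $A\subset T$ plays no role below.

\subsection{Random Embeddings}
Choose uniform unit vectors $e_t\in\R^d$ for $t\in T$ and Haar matrices $U_a\in O_d$ for $a\in A$, all independent. For a word $x=a_1\cdots a_k$ write $U_x=U_{a_1}\cdots U_{a_k}$. The embedding of $\tau$ is
$$BT(\tau)=\sum_{x\in\tau}U_x\,e_{\lambda(x)}.$$

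\section{Decoding BT Embeddings}
\label{sec:decoding}
In this section we reduce decoding, for any schema, to a moment bound for traces. Fix a tree $\tau$ with $l$ nodes. The \emph{score} of a token $t$ at a word $p$ is
$$s(p,t)=\ip{e_t}{U_p^{-1}BT(\tau)}.$$

\subsubsection*{Algorithm 1 (Maher):}
Start at $p=\varnothing$.
\begin{enumerate}
\item If no token has $s(p,t)>1/2$, return.
\item Otherwise output a node at $p$, labeled by a token of largest score, and recurse on $pa$ for every $a\in A$.
\end{enumerate}

Let $P=\{\varnothing\}\cup\{xa: x\in\tau,\ a\in A\}$, so that $\tau\subset P$ and $|P\times T|=N$. Let $J(p,t)$ be $1$ if $p$ is a node with label $t$, and $0$ otherwise. The algorithm is correct whenever
\begin{equation}
|s(p,t)-J(p,t)|<\tfrac12\qquad\text{for all }(p,t)\in P\times T.
\label{eq:correct}
\end{equation}
Indeed, every call at a word of $P$ then makes the right decision, and so no call leaves $P$.

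\subsubsection*{Mean and Variance}
Define the \emph{bias}
$$\beta(p,t)=\frac1d\sum_{x\in\tau\setminus\{p\},\ \lambda(x)=t}\tr(U_p^{-1}U_x).$$
It depends only on the matrices. Call the matrices \emph{good} if $|\beta|\le1/4$ on $P\times T$.

Fix good matrices and a pair $(p,t)\in P\times T$. Grouping the nodes by label gives
$$s(p,t)=\sum_{u\in T}\ip{e_t}{M_ue_u},\qquad M_u=\sum_{x:\,\lambda(x)=u}U_p^{-1}U_x.$$
Let $l_u$ be the number of nodes labeled $u$. Then $\|M_u\|_{op}\le l_u$, and
\begin{equation}
\frac{\tr M_t}{d}=J(p,t)+\beta(p,t),\qquad
\|M_u\|_F^2=d\sum_{y:\,\lambda(y)=u}\bigl(1+\beta(y,u)\bigr)\le\tfrac54\,d\,l_u.
\label{eq:meanvar}
\end{equation}
So \eqref{eq:correct} holds at $(p,t)$ as soon as $Z=s(p,t)-d^{-1}\tr M_t$ satisfies $|Z|<1/4$.

\subsubsection*{A Gaussian Integral}
We now bound $Z$, with the token vectors as the only randomness. Assume $d\ge8$. Multiply the $e_u$ by independent radii $r_u$ so that the vectors $g_u=r_ue_u$ are independent standard Gaussians. We have $\E r_u^2=d$ and $\E r_u^4=d(d+2)$. H\"older's inequality $(\E r_u^2)^3\le(\E r_u)^2\,\E r_u^4$ shows that $\kappa=d/(\E r_u)^2$ lies in $[1,5/4]$.

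Let $M_t^0=M_t-d^{-1}(\tr M_t)I$ be the traceless part of $M_t$, and put
$$Q=\ip{g_t}{M_t^0g_t}+\kappa\sum_{u\ne t}\ip{g_t}{M_ug_u}.$$
Averaging $Q$ over the radii gives exactly $dZ$.

The matrix of the quadratic form $Q$ has a single nonzero row of blocks, and its trace is zero. Its operator norm is at most $2l_t+\kappa(l-l_t)\le2l$. By \eqref{eq:meanvar}, its squared Frobenius norm is at most $\frac54\kappa^2dl\le2dl$. The eigenvalues $b_i$ of its symmetric part therefore satisfy
$$\sum b_i=0,\qquad |b_i|\le2l,\qquad \sum b_i^2\le2dl.$$
Take $\theta=\pm1/(32l)$. By Jensen's inequality and the bound $-\frac12\log(1-2z)\le z+2z^2$ for $|z|\le1/4$,
$$\E e^{\theta dZ}\le\E e^{\theta Q}=\prod_i(1-2\theta b_i)^{-1/2}\le e^{4\theta^2dl}=e^{d/(256l)}.$$
Markov's inequality gives
\begin{equation}
\Prob\bigl(|Z|\ge\tfrac14\bigr)\le2e^{-d/(128l)}e^{d/(256l)}=2e^{-d/(256l)}.
\label{eq:tail}
\end{equation}

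\subsubsection*{The Union Bound}
Let $q$ be the least even integer with $q\ge\Lambda$. Since $\Lambda>1$, we have $q\le2\Lambda$. If $\E\beta(p,t)^q\le64^{-q}$, then $|\beta(p,t)|>1/4$ has probability at most $16^{-q}\le e^{-\Lambda}$. If $d\ge256\,l\Lambda$, then the bound \eqref{eq:tail} is at most $2e^{-\Lambda}$. Summing over the $N$ pairs and using $3Ne^{-\Lambda}=\delta$, we have proved:

\begin{lemma}
\label{lem:reduction}
If $d\ge256\,l\Lambda$ and $\E\beta(p,t)^q\le64^{-q}$ for all $(p,t)\in P\times T$, then Algorithm 1 recovers $\tau$ with probability at least $1-\delta$.
\end{lemma}

\section{Traces and Decoding}
\label{sec:traces}
In this section there is one attribute $a$, and $U=U_a$. We verify the moment bound in Lemma \ref{lem:reduction} by counting.

\subsubsection*{Invariant Tensors}
We first recall why pairings describe the $O_d$-invariant tensors in $(\R^d)^{\otimes n}$ when $n<d$. View a tensor as a function of an index tuple $i=(i_1,\dots,i_n)$. For a partition $\pi$ of $\{1,\dots,n\}$ into pairs, let $\Delta_\pi(i)$ be $1$ if $i$ is constant on each pair, and $0$ otherwise. This tensor is invariant. Call $i$ \emph{paired} if each value occurring in it occurs exactly twice. Every pairing $\pi$ comes from a paired tuple, at which $\Delta_\pi$ is $1$ and the other $\Delta_{\pi'}$ vanish. So the $\Delta_\pi$ are linearly independent.

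Now let $F$ be invariant. Invariance under permutation matrices shows that the value of $F$ at a paired tuple depends only on its pairing. After subtracting a combination of the $\Delta_\pi$, we may assume that $F$ vanishes on paired tuples. Suppose $F\ne0$, and choose $i$ with $F(i)\ne0$ having as many distinct values as possible. By invariance under sign changes, each value occurs an even number of times. Hence some value $\alpha$ occurs at least four times, say with $i_j=\alpha$.

Pick a value $\gamma$ that does not occur in $i$. Differentiate the invariance of $F$ under rotations of the $(\alpha,\gamma)$ plane, and evaluate at the tuple $i$ with $i_j$ changed to $\gamma$. The result is
$$F(i)=\sum_{k\ne j,\ i_k=\alpha}F(i\text{ with }i_j\text{ and }i_k\text{ changed to }\gamma).$$
Each tuple on the right has more distinct values than $i$, so the sum is zero. This contradiction proves:

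\begin{lemma}
\label{lem:basis}
For $n<d$, the $\Delta_\pi$ form a basis of the invariant tensors in $(\R^d)^{\otimes n}$.
\end{lemma}

\subsubsection*{Counting Pairings}
Let $k_1,\dots,k_q$ be positive integers with sum $n<d$. Let $\sigma$ be a permutation of $\{1,\dots,n\}$ with cycles of these lengths, acting on $(\R^d)^{\otimes n}$ by permuting the factors. Expanding in coordinates gives $\prod_j\tr U^{k_j}=\tr(\sigma U^{\otimes n})$. The operator $\E U^{\otimes n}$ is the projection onto the invariant tensors, and $\sigma$ permutes the basis of Lemma \ref{lem:basis}. Therefore
\begin{equation}
\E\prod_{j=1}^q\tr U^{k_j}=\#\{\text{pairings fixed by }\sigma\}.
\label{eq:count}
\end{equation}
A fixed pairing is an involution without fixed points that commutes with $\sigma$. It maps cycles to cycles, so it induces an involution $\iota$ of $\{1,\dots,q\}$. It can map a cycle to itself in at most one way, namely by a half turn. It can exchange two cycles only if they have the same length $k$, and then in $k$ ways.

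Let $c_1,\dots,c_l\in[0,2]$ have sum at most $l$. Multiply \eqref{eq:count} by $\prod_jc_{k_j}$ and sum over all $k_j\le l$, keeping $\iota$ fixed. Each fixed point of $\iota$ contributes a factor at most $\sum c_k\le l$. Each transposition contributes $\sum kc_k^2\le2l^2$. So $\iota$ contributes at most $(2l)^q$ in all. There are at most $q^q$ involutions, and we get:

\begin{lemma}
\label{lem:powers}
If $ql<d$ and $c_1,\dots,c_l\in[0,2]$ have sum at most $l$, then
$$\E\Bigl(\sum_{k=1}^lc_k\tr U^k\Bigr)^q\le(2ql)^q.$$
\end{lemma}

\subsubsection*{Scaling Law}
The nodes of $\tau$ are $a^0,\dots,a^{l-1}$, and $P=\{a^0,\dots,a^l\}$. Since $\tr U^{-k}=\tr U^k$, we have $d\,\beta(p,t)=\sum_{k=1}^lc_k\tr U^k$, where $c_k\le2$ counts the nodes with label $t$ at distance $k$ from $p$. If $d\ge256\,l\Lambda$, then $2ql\le4l\Lambda\le d/64$. Lemma \ref{lem:powers} gives $\E\beta(p,t)^q\le64^{-q}$, and Lemma \ref{lem:reduction} completes the proof of the main theorem:

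\begin{theorem}
\label{thm:main}
Let the schema have one attribute, let $\tau$ be any tree with at most $l$ nodes, and let $0<\delta<1$. If
$$d\ge256\,l\log\frac{3(l+1)|T|}{\delta},$$
then Algorithm 1 recovers $\tau$ from $BT(\tau)$ with probability at least $1-\delta$.
\end{theorem}

Smaller trees are covered because the bound increases with $l$. For $l|T|\ge2$, taking $\delta=1/(l|T|)$ shows that $d\ge1280\,l\log(l|T|)$ suffices. This is the scaling law of \cite{Maher}.

\section{Several Attributes}
\label{sec:several}
Lemma \ref{lem:reduction} holds for every schema, so only Lemma \ref{lem:powers} needs a replacement. Extend $x\mapsto U_x$ to the free group on $A$, and write $\chi(w)=\tr U_w$.

\subsubsection*{Random Words}
Fix $L\ge1$ and put $\rho=2\sqrt L$. Let $K$ be the maximum of
$$\rho^{-m}\,\bigl|\E\,\chi(w_1)\cdots\chi(w_m)\bigr|$$
over the finitely many lists of nontrivial group elements of total length at most $L$. We include the empty list, which has value $1$. We show that $K>1$ forces $d\le16L^{3/2}$.

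Suppose $K>1$, and take a maximizing list, so that $m\ge1$. Traces are unchanged by conjugation and inversion. We may therefore assume that every $w_r$ is cyclically reduced and that $w_1$ begins with a generator $a$. Let $W=U_{w_1}$ and $F=\prod_{r\ge2}\chi(w_r)$.

Let $X_{ij}=E_{ij}-E_{ji}$, where the $E_{ij}$ are the matrix units. Let $\partial_{ij}$ be the derivative at $\varepsilon=0$ under $U_a\mapsto e^{\varepsilon X_{ij}}U_a$. Invariance of Haar measure gives
$$\E\sum_{i,j}\partial_{ij}(W_{ij}F)=0.$$
The derivative inserts $X_{ij}$ before one occurrence of $a$, or $-X_{ij}$ after one occurrence of $a^{-1}$. For any matrices $Y$ and $V$,
$$\sum_{i,j}(YX_{ij}V)_{ij}=\tr Y\tr V-\tr(YV^{\top}),\qquad
\sum_{i,j}W_{ij}\tr(X_{ij}V)=\tr(WV)-\tr(WV^{\top}).$$
So there are three kinds of terms. In none of them does the total length increase, and a trivial word contributes the factor $\chi(1)=d$.
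\begin{enumerate}
\item The first letter of $w_1$ gives $(d-1)\chi(w_1)F$. Its expectation has absolute value $(d-1)K\rho^m$.
\item Another occurrence in $w_1$ gives $\pm\bigl(\chi(y)\chi(z)-\chi(yz^{-1})\bigr)F$, where the insertion cuts $w_1$ as $yz$. As $w_1$ is cyclically reduced, $y$ and $z$ are nontrivial, and different occurrences give different cuts. The expectation is at most $K\rho^m(\rho+1)$ in absolute value unless $y=z$. That happens for at most one cut, and it adds at most $dK\rho^{m-1}$.
\item An occurrence in $w_r$ with $r\ge2$ gives $\pm\bigl(\chi(w_1z)-\chi(w_1z^{-1})\bigr)\prod_{k\ne1,r}\chi(w_k)$, where $z$ is a cyclic rotation of $w_r$. Since $z\ne z^{-1}$, at most one of the two new words is trivial. The expectation is at most $K\rho^m(2/\rho+d/\rho^2)$ in absolute value.
\end{enumerate}
There are at most $L$ occurrences, and $2/\rho\le1$. Dividing by $K\rho^m$ gives
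$$d-1\le L\Bigl(\rho+1+\frac d{\rho^2}\Bigr)+\frac d\rho\le3L^{3/2}+\frac{3d}4.$$
Hence $d\le16L^{3/2}$, and we have proved:

\begin{lemma}
\label{lem:words}
If $d>16L^{3/2}$ and $w_1,\dots,w_m$ are nontrivial elements of total length at most $L$, then $|\E\,\chi(w_1)\cdots\chi(w_m)|\le(2\sqrt L)^m$.
\end{lemma}

\subsubsection*{Scaling Law}
Let $h\le l$ be the number of nodes on a longest path from the root of $\tau$. Then $d\,\beta(p,t)$ is a sum of at most $l$ traces of nontrivial words $p^{-1}x$, each of length at most $2h$. Expand its $q$th power and apply Lemma \ref{lem:words} with $L=2hq\le4h\Lambda$. If $d>128(h\Lambda)^{3/2}$, this gives
$$\E\bigl(d\,\beta(p,t)\bigr)^q\le\bigl(4l\sqrt{h\Lambda}\bigr)^q.$$
The right side is at most $(d/64)^q$ when $d\ge256\,l\sqrt{h\Lambda}$. Lemma \ref{lem:reduction} now yields:

\begin{theorem}
\label{thm:general}
For any schema and any tree $\tau$ with $l$ nodes and $h$ levels, Algorithm 1 recovers $\tau$ with probability at least $1-\delta$ provided that
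$$d\ge256\max\bigl\{l\Lambda,\ l\sqrt{h\Lambda},\ (h\Lambda)^{3/2}\bigr\}.$$
In particular, $d\ge256\,(l\Lambda)^{3/2}$ always suffices, and $d\ge256\,l\Lambda$ suffices when $h\le\Lambda\le\sqrt l$.
\end{theorem}

\section{All Trees at Once}
\label{sec:all}
Theorems \ref{thm:main} and \ref{thm:general} concern a tree chosen independently of the embedding. For large $d$, a union bound makes them hold for all trees of size at most $l$ simultaneously. With one attribute and $|T|\ge2$ there are at most $l|T|^l$ such trees, so $d=O(l^2\log|T|+l\log(1/\delta))$ is enough.

\subsubsection*{The Quadratic Cost Is Necessary}
The nearly linear bound for Algorithm 1 cannot hold in this simultaneous sense. Suppose there is one attribute, $t,u,u'$ are distinct tokens, and $3\le d\le l^2/32$. Put $y=U^le_t$. Over lists of length $l$ with labels in $\{u,u'\}$, the largest value of $s(a^l,t)$ is $(S_1+S_2)/2$, where
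$$S_1=\sum_{k=0}^{l-1}\ip{y}{U^k(e_u+e_{u'})},\qquad S_2=\sum_{k=0}^{l-1}\left|\ip{y}{U^k(e_u-e_{u'})}\right|.$$
With probability $1/2$ we have $\|e_u-e_{u'}\|\ge\sqrt2$. Fix such $e_u,e_{u'}$, and fix $U$. Then $y$ is uniform on the sphere, and its component in any direction has density at most $\sqrt d/2$. So each term of $S_2$ is at most $2/l$ with probability at most $\sqrt{2d}/l\le1/4$. Markov's inequality for the number of such terms gives $S_2>1$ with probability at least $1/2$.

The symmetry $y\mapsto-y$ preserves $S_2$ and negates $S_1$. Hence, with probability at least $1/8$, some list has $s(a^l,t)>1/2$ just past its end. Algorithm 1 fails on that list.

\subsubsection*{Injectivity}
If no particular decoder is required, linear dimension is enough for every schema. Let $d\ge2l$, and let $\tau\ne\tau'$ have at most $l$ nodes each. Let $S$ be the union of their node sets, so that $|S|<d$. Then
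$$BT(\tau)-BT(\tau')=\sum_{t\in T}D_te_t,\qquad D_t=\sum_{x\in S}c_{x,t}U_x,$$
and we can fix a token $t$ for which some $c_{x,t}$ is nonzero.

Take orthonormal vectors $f_x$ for $x\in S$. The partial map $f_x\mapsto f_{xa}$, defined when $xa\in S$, extends to an orthogonal matrix $U_a^{\top}$ with either sign of the determinant. For these matrices $D_t^{\top}f_\varnothing=\sum_xc_{x,t}f_x\ne0$. So the real-analytic function $\|D_t\|_F^2$ is not identically zero on any connected component of $(O_d)^A$, and $D_t\ne0$ almost surely.

Given the matrices and the other token vectors, the equation $BT(\tau)=BT(\tau')$ then confines $e_t$ to a proper affine subspace. This has probability zero. There are finitely many pairs of trees, so we conclude:

\begin{theorem}
\label{thm:injective}
For any schema and any $d\ge2l$, the BT embedding is almost surely injective on the set of trees with at most $l$ nodes.
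\end{theorem}

This last argument gives no efficient inverse. Whether Algorithm 1 decodes every fixed tree in dimension $O(l\Lambda)$ for every schema remains open. By Lemma \ref{lem:reduction}, it would be enough to prove $\E\beta(p,t)^q\le64^{-q}$ in that dimension.

\end{document}
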